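# The Exact Leading Constant of the Sample Size for Top-K Frequent Itemsets in Sparse Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravi Kiran [11] proposed sample size bounds for top-K frequent itemsets in terms of the negative border and the number of maximal frequent itemsets. We determine how far such bounds can be improved.

Suppose a dataset has n items, its K-th largest itemset frequency is φ, and at most M of its top-K itemsets are maximal. Put

$$\Lambda=\max\Big\{\ln n,\ \ln K,\ \max_{k\ge2}\min\big(k\ln n,\ \tfrac{k}{k-1}\ln M\big)\Big\}.$$

Let n → ∞ and ε → 0 at fixed confidence, with K ≤ 2^{n/4} and either M = K or M/ln K → ∞. For sparse datasets, meaning φ = o(1/(nK)), the optimal worst-case sample size for a relative ε-approximation is

$$(2+o(1))\,\frac{(\sqrt{\ln M}+\sqrt\Lambda)^2}{\epsilon^2\varphi}.$$

The lower bound holds for every algorithm, even one that is told φ and the number of maximal itemsets. A new algorithm attains the upper bound for every φ > 0, without knowing φ. When K ≤ n and M ≤ √n, the formula is exact for all φ → 0, and we also obtain the exact constant for absolute approximation.

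## 1 Introduction

Frequent itemset mining looks for groups of items that occur together in many transactions. In the top-K version, the user asks for the K most frequent itemsets. A large dataset can be replaced by a random sample if small errors are tolerated, and the basic question is how large the sample must be.

### 1.1 Sampling for Top-K frequent itemsets

Pietracaprina et al. [9] gave a bound that depends on the maximum itemset length, and asked for tight bounds in all cases. The top K itemsets can be taken to have length at most log₂(K+1), so their bound gives order (ln K)(ln n)/ε² for absolute error ε.

Ravi Kiran [11] proposed to compare only the maximal frequent itemsets with the negative border, that is, the minimal infrequent itemsets. This leads to

$$\mathrm{NBI}^a=\frac{2}{\epsilon^2}\ln\frac{2K+nK(K+1)}{\delta},\qquad \mathrm{MFI}^a=\frac{2}{\epsilon^2}\ln\frac{2K+nM(M+1)}{\delta},$$

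and to relative versions proportional to 1/(ε²φ²). In the experiments of [11] these values were loose, and knowing M helped little. This leaves open whether a better analysis or algorithm could gain much more.

### 1.2 Our Contributions

The asymptotic claims below use the assumptions in the abstract.

- We prove a lower bound for relative approximation on sparse datasets, with the exact constant, against all algorithms.
- We give an algorithm, AtopK, that attains it. A new algorithm is needed, because returning the top K itemsets of the sample can fail with probability tending to one, even at sample size NBI^a.
- We determine what a bound on M is worth on sparse datasets. It saves a factor of at most 3+2√2+o(1), which is attained at K = n. It saves nothing to first order when K = n^{o(1)}.
- For absolute approximation with K ≤ n and M ≤ √n, we show that the optimum is (1/2+o(1))(√ln M + √ln n)²/ε². In this range MFI^a exceeds the optimum by a factor asymptotically between 8/3 and 4.

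**Organization** Section 2 defines the problem and states the main theorem. Section 3 shows that Λ is the logarithmic size of the largest negative border. Section 4 proves the lower bounds and Section 5 the upper bound. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Formulation

| Term | Notation |
|---|---|
| Frequency of x in the dataset D, and in a sample R | f(x), f_R(x) |
| K-th largest frequency in D | φ |
| Top-K itemsets of D | 𝒯 |
| Maximal members of 𝒯, and a bound on their number | ℳ, M |
| Negative border of 𝒯 | 𝒩 |
| Tolerance: ε (absolute) or εφ (relative) | Δ |

Table 1: Notation

### 2.1 Top-K Frequent Itemsets

A dataset is a finite multiset of transactions, each a possibly empty subset of n items. Itemsets are non-empty, and f(x) is the fraction of transactions containing x. Samples are drawn uniformly with replacement.

We rank itemsets by decreasing score, breaking ties by increasing size and then lexicographically. The family 𝒯 consists of the first K itemsets under f. It is *down-closed*: it contains all non-empty subsets of its members.

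For a down-closed family 𝒢, the negative border NB(𝒢) consists of the minimal itemsets outside 𝒢. Each of them extends a member of 𝒢 ∪ {∅} by one item, so |NB(𝒢)| ≤ n(|𝒢|+1). We write 𝒩 = NB(𝒯).

### 2.2 Absolute and relative ε-approximation

**Definition 1** ([9, 11]). An ε-approximation is a list of at least K distinct itemsets, with frequency estimates, such that:

- **C1:** every listed x has f(x) ≥ φ − Δ;
- **C2:** every x with f(x) ≥ φ + Δ is listed;
- **C3:** the estimate for each listed x has error at most ε (absolute) or εf(x) (relative).

In the relative case we assume φ > 0.

### 2.3 Optimal Sample Size

Let m^a be the least sample size at which some algorithm returns an absolute ε-approximation with probability at least 1 − δ, on every dataset with n items and |ℳ| ≤ M. Define m^r(φ) in the same way for relative approximation, over those datasets whose K-th frequency is the rational number φ.

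**Standing assumptions.** In asymptotic statements δ ∈ (0,1) is fixed, n → ∞, and ε → 0 at any rate. Also 1 ≤ M ≤ K ≤ 2^{n/4}, and either M = K or M/ln K → ∞.

**Theorem 1.** Under the standing assumptions:

(a) If nKφ → 0, then m^r(φ) = (2+o(1))(√ln M + √Λ)²/(ε²φ).

(b) If K ≤ n and M ≤ √n, then Λ = ln n, the formula in (a) holds whenever φ → 0, and m^a = (1/2+o(1))(√ln M + √ln n)²/ε².

For M = K = n^κ, the ratio Λ/ln n is a staircase in κ. For each k ≥ 2 it equals kκ/(k−1) on [(k−1)²/k, k−1], and it equals k on [k−1, k²/(k+1)].

| κ | [0, 1/2] | [1/2, 1] | [1, 4/3] | [4/3, 2] | [2, 9/4] |
|---|---|---|---|---|---|
| Λ/ln n | 1 | 2κ | 2 | 3κ/2 | 3 |

Table 2: First steps of the staircase

The comparisons in Section 1.2 follow from Theorem 1. Put L = max(ln n, ln K). Then L ≤ Λ ≤ 2L and ln M ≤ L, so

$$L\le(\sqrt{\ln M}+\sqrt\Lambda)^2\le(3+2\sqrt2)L .$$

At K = n, the two ends are attained asymptotically by M = ⌈ln² n⌉ and M = n. In case (b) with M = n^μ, the ratio MFI^a/m^a tends to 4(1+2μ)/(1+√μ)², which lies in [8/3, 4].

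## 3 Size of the Negative Border

The inequality |𝒩| ≤ n(M+1) used in [11] does not hold in general, as the third construction in Lemma 2 shows. This section finds its replacement.

### 3.1 Upper bound

**Lemma 1.** Let H = ⌊log₂(K+1)⌋. If |ℳ| ≤ M, then

$$K+|\mathcal N|\le B^*:=(H+2)\exp\big(\Lambda+\sqrt{2\ln H\,\ln K}\big).$$

In particular, ln B* = (1+o(1))Λ as n → ∞.

*Proof.* Members of 𝒯 have size at most H, and members of 𝒩 have size at most H+1. Let K_k and N_k count their members of size k. Then K_k ≤ min(K, MH^k) and N_k ≤ n^k.

We use the Loomis–Whitney inequality [5]: if each of the k projections of a finite set of k-tuples obtained by deleting one coordinate has size at most P, then the set has size at most P^{k/(k−1)}. For k ≥ 2, apply it to all orderings of the k-element members of 𝒩:

$$k!\,N_k\le\big((k-1)!\,K_{k-1}\big)^{k/(k-1)}\le k!\,K_{k-1}^{k/(k-1)}.$$

This gives two estimates:

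$$N_k\le\min(n^k,M^{k/(k-1)})\,H^k\le e^\Lambda H^k,\qquad N_k\le K^{k/(k-1)}\le e^\Lambda K^{1/(k-1)}.$$

The smaller of k ln H and (ln K)/(k−1) is at most their geometric mean, hence at most √(2 ln H ln K). Sum over 2 ≤ k ≤ H+1 and use K, N₁ ≤ e^Λ. ∎

### 3.2 Tightness

For the lower bound we need a large border, together with room to move many border itemsets into the top K.

**Lemma 2.** Fix γ ∈ (0,1). Under the standing assumptions, for large n there are a down-closed family 𝒢, a family 𝒲 ⊆ NB(𝒢) of size W, and an integer 1 ≤ J ≤ W/2 such that:

1. |𝒢| = K − J;
2. 𝒢 has at most M − J maximal members, and none is contained in a member of 𝒲;
3. ln W ≥ (1−γ)Λ and ln J ≥ ln M − γΛ.

*Proof.* By passing to subsequences, we may assume that K is bounded or that K → ∞. In the first case, eventually M = K and Λ = ln n. Take 𝒢 empty, 𝒲 the family of all singletons, and J = K.

In the second case M/ln K → ∞. We first build a down-closed core 𝒢₀ and a family 𝒲 ⊆ NB(𝒢₀) on at most n/2 items. The core will have at most K/2 members and at most M/2 maximal members, and no maximal member will lie inside a member of 𝒲. There are three constructions.

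*Singletons.* Let 𝒢₀ be empty and let 𝒲 consist of ⌊n/2⌋ singletons. Then ln W = ln n − O(1).

*A complete level.* Fix k ≥ 2. Take one special item and

$$v=\min\big(\lfloor n/2\rfloor,\lfloor (M/4)^{1/(k-1)}\rfloor\big)-1$$

ordinary items. Let 𝒢₀ consist of the itemsets on these items that have at most k−1 ordinary items. Then |𝒢₀| ≤ 2(v+1)^{k−1} ≤ M/2, and every maximal member contains the special item. Let 𝒲 consist of all sets of k ordinary items. Then

$$\ln W=\min\big(k\ln n,\tfrac{k}{k-1}\ln M\big)-O_k(1).$$

*Half-filled blocks.* Fix w ≥ 1, and take ℓ = ⌊log₂(K/2)/(2w)⌋ disjoint blocks of 2w items. Let 𝒢₀ consist of the itemsets in their union that have fewer than w items in some block. Then |𝒢₀| ≤ 2^{2wℓ} ≤ K/2. A maximal member has w−1 items in one block and all items of the others, so there are O_w(ln K) ≤ M/2 of them.

Let 𝒲 consist of the sets with exactly w items in every block. Since ℓ ≥ 2 eventually, none of these contains a maximal member of 𝒢₀. Also

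$$\ln W=\ell\ln\binom{2w}{w}\ge\Big(1-\frac{\log_2(2w+1)}{2w}\Big)\ln K-O_w(1).$$

The terms of Λ with k > k₀ are at most (1+1/k₀) ln K. Choose k₀ and w large in terms of γ. The best of the constructions with k ≤ k₀ and this w then has ln W ≥ (1−γ/2)Λ. Put J = min(⌊M/4⌋, ⌊W/2⌋). Since ln M ≤ Λ, property 3 follows.

It remains to add exactly r = K − J − |𝒢₀| itemsets. On ⌈n/4⌉ unused items, add the itemsets whose characteristic vectors are the binary expansions of 1, …, r. They form a down-closed family. The range 0, …, r splits into at most log₂K + 1 dyadic intervals, and the last set in each interval contains the others. So this adds at most log₂K + 1 ≤ M/4 maximal members. Properties 1 and 2 follow. ∎

## 4 Lower Bounds

**Theorem 2.** Fix γ ∈ (0,1). In each case of Theorem 1 there is a distribution on admissible datasets under which every algorithm that reads at most 1 − γ times the stated number of transactions succeeds with probability o(1). All datasets in its support have the same φ and the same |ℳ|.

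### 4.1 Identifying biased coins

The next lemma is a Bernoulli form of the known threshold for exact support recovery (see [2]). We prove it in the form we need, where the biases may tend to zero.

**Lemma 3.** Among W coins, a uniformly random set of J coins has bias p and the rest have bias q. Assume 1 ≤ J ≤ W/2, 0 < q < p ≤ 1/2, W → ∞ and q/p → 1. Each coin is tossed m times, where for a fixed γ ∈ (0,1),

$$m\le(1-\gamma)^2\,\frac{2p(1-p)\,(\sqrt{\ln J}+\sqrt{\ln W})^2}{(p-q)^2}.$$

Then every rule identifies the set with probability o(1).

*Proof.* Extra tosses can be ignored, so let m be the integer part of the right side. Put a = √ln J, b = √ln W, u = √(2p(1−p)/m) and ξ = γ/4. Then p − q ≤ (1−γ)(a+b)u and bu = O(p−q) = o(p). Define

$$r_0=q+(1-\xi)bu,\qquad \tau=q+(1-2\xi)bu,\qquad r_1=\min\{p,\ q+(1-3\xi)bu\}.$$

All three are p(1+o(1)). Since b → ∞, Chebyshev's inequality shows that a coin of bias r₀ has a fraction of heads above τ with probability 1 − o(1). Likewise, a coin of bias r₁ has a fraction below τ with probability 1 − o(1).

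For laws P, Q and an event A, data processing gives Q(A) ln(1/P(A)) ≤ KL(Q‖P) + ln 2. For m tosses with biases r, r′ = p(1+o(1)), the divergence is (1+o(1))(r−r′)²/u².

Comparing q with r₀, a q-coin exceeds τ with probability at least W^{−(1−ξ)²−o(1)}. There are at least W/2 such coins, so one of them exceeds τ with probability 1 − o(1).

If r₁ = p, a given p-coin is below τ with probability 1 − o(1). Otherwise

$$0<p-r_1\le\big((1-\gamma)a-\xi b\big)u .$$

In that case a ≥ ξb → ∞, and a p-coin is below τ with probability at least J^{−(1−γ)²−o(1)}. So in both cases some p-coin is below τ with probability 1 − o(1).

The posterior probability of a set of J coins increases with its total number of heads. An optimal rule therefore selects J coins with the most heads. It fails whenever a q-coin has strictly more heads than a p-coin. ∎

### 4.2 Relative ε-approximation

*Proof of Theorem 2, case (a).* Take 𝒢, 𝒲 and J from Lemma 2 with a parameter γ′. Choose a rational ε′ ∈ (ε, ε+ε²). For a uniformly random 𝒥 ⊆ 𝒲 of size J, define a dataset D_𝒥 as follows.

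- Each member of 𝒢 ∪ 𝒥 makes up a fraction φ of the transactions.
- Each member of 𝒲∖𝒥 makes up a fraction (1−ε′)φ.
- All other transactions are empty.

This is possible because W ≤ nK and nKφ → 0.

Members of 𝒢 have frequency at least φ. Since 𝒲 ⊆ NB(𝒢), members of 𝒥 have frequency exactly φ, members of 𝒲∖𝒥 have frequency (1−ε′)φ, and all other itemsets have frequency zero. So 𝒯 = 𝒢 ∪ 𝒥 and the K-th frequency is φ. By property 2, |ℳ| is at most M and does not depend on 𝒥. By C1, a valid answer lists exactly 𝒢 ∪ 𝒥, and so identifies 𝒥.

We now simulate a random transaction from one toss of W coins indexed by 𝒲, where the coins in 𝒥 have bias p and the others have bias q. Set

$$p=\frac{\varphi}{1-2W\varphi},\qquad \frac q{1-q}=(1-\epsilon')\frac p{1-p},\qquad \pi=(1-p)^J(1-q)^{W-J}.$$

For large n we have p ≤ 2φ and π ≥ 1 − 2Wφ. Hence πp ≥ φ and π ≥ |𝒢|φ. The simulation is:

- If only coin x shows heads, emit x with probability φ(1−p)/(πp).
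- If no coin shows heads, emit each member of 𝒢 with probability φ/π.
- In all remaining cases, emit the empty transaction.

This rule does not use 𝒥, and its output is distributed as a random transaction of D_𝒥.

Finally, p ∼ φ, p − q ∼ εφ, and √ln J + √ln W ≥ √ln M + √Λ − 2√(γ′Λ). Choose γ′ small in terms of γ and apply Lemma 3. ∎

### 4.3 Absolute ε-approximation and larger frequencies

*Proof of Theorem 2, case (b).* Let K ≤ n and M ≤ √n. Then 2 ln M ≤ ln n, so Λ = ln n. In the absolute case take φ = 1/2.

Let W = ⌊n/2⌋. Passing to subsequences as before, let J = K if K is bounded and J = ⌊M/4⌋ if K → ∞. Write K − J greedily as a sum of terms 2^{d_i} − 1. Each step at least halves the remainder, so there are at most log₂K + 1 terms. Reserve disjoint blocks of d_i items, which use O(ln² n) items in all, and W further single items.

Let a transaction contain each block and each single item independently. A whole block appears with probability φ. The single items in a random set 𝒥 of size J appear with probability φ. The other single items appear with a rational probability q < φ − Δ, where φ − q ∼ Δ. A finite dataset realizes this law.

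An itemset meeting two of these independent units has frequency at most φ² < φ − Δ. So the only valid list consists of the items of 𝒥 and the K − J non-empty subsets of blocks. Its number of maximal members is fixed and at most M.

The blocks carry no information about 𝒥. Lemma 3 therefore gives the threshold 2φ(1−φ)(√ln M + √ln n)²/Δ², up to a factor 1 + o(1). This is the claimed value both for φ = 1/2, Δ = ε and for φ → 0, Δ = εφ. ∎

### 4.4 Mining the sample does not suffice

**Proposition 1.** Let K = n → ∞, ε ≤ 1/4 and ln n ≤ m = o(ln² n). There is a dataset on which the top K itemsets of a sample of size m violate C1 with probability 1 − o(1). This holds for both kinds of approximation, however ties are treated.

*Proof.* Let the items appear independently with a rational probability c such that nc^m ∼ (log₂n)/2. Then φ = c ≥ n^{−1/m} ≥ 1/e.

Let x be the set of items present in every sampled transaction. With probability 1 − o(1), its size is between (log₂n)/4 and log₂n. Then only 2^{|x|} − 1 < K itemsets have sample frequency one, so x is returned. But f(x) = c^{|x|} = exp(−Ω(ln² n/m)) → 0, whereas φ − Δ ≥ 1/e − 1/4. ∎

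For fixed ε ≤ 1/4 and fixed δ, the value NBI^a lies in this range of m. So the guarantee stated in [11] fails for the procedure considered there. The difficulty is that a border itemset may lie within ε of φ. It can then enter the sample's top K and bring much rarer supersets with it.

## 5 The AtopK Algorithm

The following theorem does not need the standing assumptions.

**Theorem 3.** Let 0 < ε ≤ 300^{−4} and δ ∈ (0,1). Suppose we are given M ≥ |ℳ| and B ≥ K + |𝒩|. Put

$$a=\sqrt{\ln(10M/\delta)},\qquad b=\sqrt{\ln(10B/\delta)},\qquad m_0=\frac{2\sigma^2(a+b)^2}{\Delta^2},$$

where σ² = 1/4 in the absolute case and σ² = φ in the relative case. With probability at least 1 − δ, AtopK returns an ε-approximation after reading at most (1+O(ε^{1/4}))m₀ transactions. The implied constant is absolute. The algorithm does not need φ, and its running time is polynomial in n, K and the sample size.

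Taking B = B* from Lemma 1 gives the upper bounds in Theorem 1. Together with Theorem 2, this proves Theorem 1.

### 5.1 Overview

A large main sample S estimates the itemsets of 𝒯 ∪ 𝒩. We use some of them as *anchors*. To estimate another itemset x, we start from an anchor z ⊆ x and subtract the *drop*

$$d(z,x)=f(z)-f(x).$$

The drop is the probability that a transaction contains z but not x. Only drops of order Δ matter. These have small variance, so much smaller samples can estimate them.

We must also find enough candidates to test. For this we mine K+1 nearly disjoint small samples, called *samplets* as in [11]. We will show that a samplet which makes a mistake also supplies a good candidate that no other samplet supplies.

**Algorithm Parameters** Put ρ = 1/⌈ε^{−1/4}⌉ ≤ 1/300. Take integers

$$m\ge\frac{1+9\epsilon}{(1-150\rho)^2}\,m_0,\qquad t\ge t_0:=\frac{36b^2}{\rho^2\Delta}.\tag{1}$$

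Since m₀ ≥ b²/(2εΔ), we also have m ≥ t₀. Section 5.5 explains how to meet (1) when φ is unknown.

**Algorithm 1: AtopK**

1. Draw a sample S of size m, and let θ be its K-th largest frequency. Put h = θ + 3ε (absolute) or h = (1+3ε)θ (relative).
2. Let 𝒜 = {x : f_S(x) > h}, 𝒵 = NB(𝒜) and K′ = K − |𝒜| ≥ 1. The *anchors* of an itemset x ∉ 𝒜 are the members of 𝒵 contained in x. For a sample R, put d_R(z,x) = f_R(z) − f_R(x) and
$$g_R(x)=\min_{z\text{ anchor of }x}\big(f_S(z)-d_R(z,x)\big).$$
3. Fill an array of t rows and 1/ρ columns with fresh random transactions. Form samplets R₀, …, R_K, each by independently choosing one uniform entry from every row.
4. Let 𝒞_i be the first K′ itemsets outside 𝒜 under g_{R_i}. Let 𝒞_S be the first K′ itemsets outside 𝒜 under f_S. Put 𝒞 = 𝒞_S ∪ 𝒞₀ ∪ … ∪ 𝒞_K.
5. Draw a fresh sample V of size t. Return 𝒜 with estimates f_S, and the first K′ members of 𝒞 under g_V with estimates g_V.

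Every x ∉ 𝒜 has an anchor, and |𝒵| ≤ nK. Enlarging x cannot increase g_R(x), so each 𝒜 ∪ 𝒞_i is down-closed. Each list can therefore be built by repeatedly adding the best itemset in the current negative border. This takes polynomial time.

### 5.2 The main sample

**Fact 1** (Hoeffding, Bernstein). Let μ̂ be the mean of r independent Bernoulli(μ) variables, and let u > 0. Each of Pr(μ̂ − μ ≥ u) and Pr(μ − μ̂ ≥ u) is at most exp(−2ru²), and at most exp(−ru²/(2μ+2u/3)).

In particular,

$$\Pr\big(|\hat\mu-\mu|>\rho(\mu+\Delta)\big)\le2\exp(-r\rho^2\Delta/3).\tag{2}$$

We divide the tolerance as Δ = α + β + 5η, where η = 30ρΔ and α : β = a : b. Write e(x) = f_S(x) − f(x). Call x *low* if f(x) ≤ φ + 8Δ. Every itemset that is not low belongs to 𝒯.

**Lemma 4.** With probability at least 1 − δ/3, all of the following hold.

- **E1:** |e(x)| ≤ β for every low x ∈ 𝒯 ∪ 𝒩.
- **E2:** e(y) ≥ −α − η for every low y ∈ 𝒯.
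- **E3:** f_S(x) satisfies C3 for every x that is not low.

*Proof.* For low x and u ≤ Δ, Fact 1 bounds each tail of e(x) at distance u by exp(−mu²/(2σ²(1+9ε))). By (1), this is at most e^{−a²} for u = α and at most e^{−b²} for u = β. If x is not low, Fact 1 likewise bounds the probability of violating C3 by 2e^{−b²}. So E1 and E3 hold except with probability 2Be^{−b²} = δ/5.

Except with probability Me^{−a²} = δ/10, every low member of ℳ has e ≥ −α. For each low y ∈ 𝒯, fix a superset ȳ ∈ ℳ. Then ȳ is low and d(y,ȳ) ≤ 8Δ. The difference e(y) − e(ȳ) is the sampling error of this drop. By (2) and m ≥ t₀, all these errors are at most 9ρΔ ≤ η in absolute value, except with probability 2Ke^{−12b²} ≤ δ/100. This gives E2. ∎

From now on, fix S satisfying E1–E3. We record their consequences.

An itemset that is not low has f_S > φ + 6Δ, by E3. Every member of 𝒯 therefore has f_S ≥ φ − β. Every itemset outside 𝒯 contains a member of 𝒩, and so has f_S ≤ φ + β. The last member of 𝒯 also has f_S ≤ φ + β. Hence

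$$|\theta-\varphi|\le\beta,\qquad \varphi+\Delta\le h\le\varphi+5\Delta.\tag{3}$$

It follows that 𝒜 ⊆ 𝒯 and that every itemset outside 𝒜 is low. So 𝒵 consists of low members of 𝒯 ∪ 𝒩, and |𝒯∖𝒜| = K′.

Let g be the score computed with the true drops. Then g(x) = f(x) + min_z e(z), where z ranges over the anchors of x. The anchors of a member of 𝒯 lie in 𝒯. So E1 and E2 give

$$|g(x)-f(x)|\le\beta\quad(x\notin\mathcal A),\qquad g(y)\ge f(y)-\alpha-\eta\quad(y\in\mathcal T\setminus\mathcal A).\tag{4}$$

The first bound holds for every itemset outside 𝒜, although our union bound covered only 𝒯 ∪ 𝒩.

### 5.3 The samplets

Call a sample R *accurate for x* if |d_R(z,x) − d(z,x)| ≤ ρ(d(z,x)+Δ) for every anchor z of x.

**Lemma 5.** Let x ∉ 𝒜.

(i) If R is accurate for x and g(x) ≥ φ − Δ, then g_R(x) ≥ g(x) − η.

(ii) Suppose d_R(z,x) ≥ d(z,x) − 3ρ(d(z,x)+Δ) for every anchor z of x, and g_R(x) ≥ φ − Δ. Then g(x) ≥ g_R(x) − η.

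*Proof.* Every anchor has f_S(z) ≤ h ≤ φ + 5Δ.

In (i), this forces d ≤ 6Δ for each anchor, so d_R ≤ d + 7ρΔ.

In (ii), it forces d_R ≤ 6Δ for each anchor. Then (1−3ρ)(d+Δ) ≤ d_R + Δ ≤ 7Δ. So d + Δ ≤ 8Δ and d ≤ d_R + 24ρΔ. ∎

Let R_i∖R_j denote the transactions in the array positions chosen by R_i and not by R_j.

**Lemma 6.** With probability at least 1 − δ/100, all of the following hold.

- **F1:** Any two samplets share at most 2ρt positions.
- **F2:** Each R_i is accurate for every y ∈ 𝒯∖𝒜.
- **F3:** For i ≠ j, the sample R_i∖R_j is accurate for every x ∉ 𝒜 that extends a member of 𝒜 ∪ 𝒞_j ∪ {∅} by one item.
- **F4:** V is accurate for every x ∈ 𝒞.

*Proof.* The overlap of two samplets is Binomial(t, ρ). So F1 fails with probability at most K²e^{−ρt/3} ≤ K²e^{−6b²}. Fix positions satisfying F1. Every sample named in F2–F4 then has size at least t/2.

With S fixed, 𝒞_j depends only on the transactions of R_j, which are independent of R_i∖R_j. Also, 𝒞 is independent of V. So (2) applies to each triple consisting of a sample, an itemset and an anchor, with failure probability at most 2e^{−6b²}.

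The number of triples is at most

$$\big[(K+1)K+(K+1)^2Kn+K(K+2)\big]\,nK\le9n^2K^4 .$$

Every singleton lies in 𝒯 ∪ 𝒩, so B ≥ max(n, K). Since e^{−6b²} = (δ/(10B))⁶, the union bound completes the proof. ∎

Assume F1–F4. Call x ∉ 𝒜 *good* if g(x) ≥ φ − α − 3η.

**Lemma 7.** 𝒞 contains at least K′ good itemsets.

*Proof.* By (4), F2 and Lemma 5(i), each of the K′ itemsets y ∈ 𝒯∖𝒜 has g_{R_i}(y) ≥ φ − α − 2η. Therefore

$$g_{R_i}(x)\ge\varphi-\alpha-2\eta\qquad\text{for all }x\in\mathcal C_i.\tag{5}$$

Suppose that x ∈ 𝒞_i extends a member of 𝒜 ∪ 𝒞_j ∪ {∅} by one item, for some j ≠ i. An empirical drop is an average of non-negative terms. So F1 and F3 give, for each anchor of x,

$$d_{R_i}\ge(1-2\rho)\,d_{R_i\setminus R_j}\ge d-3\rho(d+\Delta).$$

By (5) and Lemma 5(ii), x is good.

If some 𝒞_i consists entirely of good itemsets, we are done. Otherwise, choose in each 𝒞_i an inclusion-minimal itemset x_i that is not good, and delete one item to obtain y_i. By the previous paragraph,

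$$y_i\notin\mathcal A\cup\mathcal C_j\cup\{\emptyset\}\qquad\text{for every }j\ne i.$$

Since 𝒜 ∪ 𝒞_i is down-closed, y_i ∈ 𝒞_i. It is good by the minimality of x_i. Thus y₀, …, y_K are good, and they are distinct because y_i lies in 𝒞_i and in no other 𝒞_j. ∎

### 5.4 Correctness of the output

The output has exactly K itemsets. Members of 𝒜 lie in 𝒯, so they satisfy C1. They satisfy C3 by E1 and E3.

By F4 and Lemma 5(i), every good member of 𝒞 has g_V ≥ φ − α − 4η. By Lemma 7, the same bound holds for every x selected from 𝒞 in step 5. Lemma 5(ii) then gives

$$g(x)\ge g_V(x)-\eta\ge\varphi-\alpha-5\eta\ge\varphi-\Delta.$$

So Lemma 5(i) also applies, and |g_V(x) − g(x)| ≤ η.

**C1.** By (4), a selected x has f(x) ≥ φ − α − β − 5η = φ − Δ.

**C3.** By (4), |g_V(x) − f(x)| ≤ β + η ≤ Δ − 4η ≤ (1−ε)Δ. This is at most ε in the absolute case. In the relative case it is at most εf(x), by C1.

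**C2.** Let y ∉ 𝒜 have f(y) ≥ φ + Δ. Then y is a low member of 𝒯. By E2 and (3), f_S(y) ≥ φ + β + 4η > θ, so y ∈ 𝒞_S. By (4), F4 and Lemma 5(i), g_V(y) ≥ φ + β + 3η.

Suppose y is not selected. The family 𝒯∖𝒜 has K′ members and contains y, so some selected x lies outside 𝒯. Then

$$g_V(x)\le f(x)+\beta+\eta\le\varphi+\beta+\eta<g_V(y),$$

which contradicts the selection rule.

### 5.5 Two Phase Sampling

With the smallest integers satisfying (1), the algorithm reads m + t/ρ + t transactions. Here m = (1+O(ρ))m₀. Since m₀ ≥ b²/(2εΔ), the other two terms are O(ε/ρ³)m₀ = O(ρ)m₀. This proves Theorem 3 in the absolute case.

In the relative case we first estimate φ. Put r = ⌈4b²/ρ²⌉. Draw transactions until K itemsets have each occurred at least r times, and let T be the number drawn. Fact 1 gives two bounds.

- After ⌈(1+ρ)r/φ⌉ draws, a given member of 𝒯 has fewer than r occurrences with probability at most e^{−ρ²r/4} ≤ e^{−b²}.
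- After ⌊(1−ρ)r/φ⌋ draws, a given itemset of frequency at most φ has at least r occurrences with probability at most e^{−b²}.

Apply the first bound to all of 𝒯. Apply the second to 𝒩 and to the last member of 𝒯. If none of the latter has reached r occurrences, then at most K−1 itemsets have. So, except with probability (B+1)e^{−b²} ≤ δ/5,

$$(1-\rho)r/\varphi<T\le\lceil(1+\rho)r/\varphi\rceil .$$

Then φ̂ = (1−ρ)r/T satisfies (1−O(ρ))φ ≤ φ̂ ≤ φ. Run Algorithm 1 on fresh transactions, with m and t computed from φ̂ in place of φ. These values satisfy (1) and exceed the smallest admissible ones by a factor 1 + O(ρ). Also T = O(b²/(ρ²φ)) = O(ρ)m₀.

The total failure probability is at most δ/5 + δ/3 + δ/100 < δ. This completes the proof of Theorem 3. ∎

## 6 Related Work

Toivonen [14] used the negative border to check results mined from a sample, and Mannila and Toivonen [6] developed the theory of borders. Riondato and Vandin [13] controlled deviations on the negative border to exclude false positives at a fixed threshold. Comparing maximal and border itemsets in top-K mining is the idea of [11]. The two square roots in Theorem 1 show what these two families cost.

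Pietracaprina et al. [9] proved that mining a sample of size o(ln n) can fail when K, ε and the maximum itemset length are constant. Theorem 2 applies to all algorithms and includes the dependence on K, M, ε and φ.

Riondato and Upfal [12] gave top-K bounds of order d/ε² and d ln(1/φ)/(ε²φ) at fixed confidence, where d is the d-index of the dataset. Chakaravarthy et al. [3] used the maximum transaction length for mining at a fixed threshold. Both parameters can be of order n, but these bounds can be smaller than ours on datasets with short transactions. We know of no earlier determination of the optimal constant for top-K itemsets.

Geerts et al. [4] bounded the number of Apriori candidates using the Kruskal–Katona theorem. The inequality N_k ≤ K_{k−1}^{k/(k−1)} in Lemma 1 is a weak form of their bound, and complete levels are the standard extremal examples. The half-filled blocks are the usual product construction of many minimal transversals, in the style of Moon and Moser [7]. The sum of square roots in Lemma 3 is familiar from variable selection; see Butucea et al. [2].

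Collecting the top-K lists of several samplets comes from the ItopK algorithm of [11], which is given there without a guarantee. Qian et al. [10] also generate candidates on subsamples and then select among them, and Blanc [1] studies the reuse of data through subsampling. Our samplets form a design with small intersections, as in Nisan and Wigderson [8], and the anchors act as control variates. The steps that yield the exact constant are the bounds (4) and Lemma 7.

## 7 Conclusions

Under the standing assumptions, the worst-case cost of relative top-K approximation on sparse datasets is determined to first order by two quantities: the number of maximal itemsets and the size of the largest compatible negative border. No algorithm that reads random transactions can improve the constant in Theorem 1.

The results are asymptotic. We have not optimized the lower-order terms of AtopK or its threshold on ε, and we make no claim about its practical performance. Theorem 3 also gives upper bounds in three ranges where we have not determined the optimal constant:

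- absolute approximation outside the range K ≤ n, M ≤ √n;
- relative approximation at frequencies larger than those covered by Theorem 1;
- M = O(ln K) with K → ∞.
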